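# Relaxed Rationale Learning: Learning to Reason from Linearly Readable Rationales in an Unknown Format

Claude

*Autonomous unpublished manuscript*

## Abstract

Reference solutions can rescue reinforcement learning from sparse rewards, but they are rarely written in the learner's format. Standard polynomial-time guarantees for chain-of-thought supervision need each step to appear as an explicit token. We show that it can be enough for the steps to be *linearly readable*: one fixed, unknown linear map recovers them from a feature vector of the rationale, while the rest of the rationale is adversarial. We introduce **Relaxed Rationale Learning (RRL)**, which consults a reference only after a verifier rejects its answer and neither decodes nor imitates it. Suppose that answers are unique, that the steps are exactly readable, and that they admit a degree-two sum-of-squares certificate of at most exponential size. Then RRL fails only polynomially many times on any sequence of prompts, using polynomially many arithmetic operations per prompt. We construct such certificates for two kinds of teacher: networks of argmax and ReLU steps of any depth and fan-in whose scores avoid ties by at least an exponentially small gap, and arbitrary derivations in an unknown sound, acyclic rule system. For argmax networks with polynomial weights and inverse-polynomial gaps, a stacked version tolerates inverse-polynomial readout error. In contrast, assuming local pseudorandom generators whose locality is linear in the stretch exponent, any constant readout error makes learning intractable, even for circuits of fan-in two.

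## 1 Introduction

Reinforcement learning with verifiable rewards improves a policy on the problems that it sometimes solves. When correct answers are too rare to sample, a natural remedy is to consult a reference solution. Such references are written for other readers: they use their own notation, order the steps differently, contain irrelevant text and often give away the answer. Rationale-Guided Policy Optimization (RGPO), due to Phan et al. [1], therefore uses a rationale as a training-time scaffold, so that it need not match the format of the task. Their learning-time analysis treats one prompt with two possible responses, and it assumes that the model can already turn a hint into a correct response. This leaves the underlying question open: *can a learner acquire a long computation, and apply it to new prompts, from rationales whose format it does not know?*

The two extremes are understood. If a rationale lists the teacher's steps token by token, every circuit is learnable in polynomial time [2–5]. If only answers are available, learning is cryptographically hard [5, 6]. Some link between the rationale and the computation is needed, since an encrypted rationale teaches nothing. We study a link familiar from linear probing: an unknown linear map recovers the steps from a fixed feature vector of the rationale. This allows formats such as the following.

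- An unknown dictionary assigns a set of synonymous phrases to each possible value of each step. The writer states every step once, using any synonym and in any order. The writer may add arbitrary phrases from outside these sets, including false claims and the final answer. The features are phrase counts.
- The learner sees $O(y+\xi,\xi)$, where $y$ is the vector of steps, $O$ is an unknown rotation and $\xi$ is a bounded vector chosen adversarially for each prompt.

In the second format, no coordinate of the rationale need be predictable. Fitting a step seems to require its label, and finding the label seems to require knowing the format. We avoid this circle by never identifying the steps. The learner accumulates quadratic identities that the references satisfy and learns one quadratic score that they maximize. On a new prompt, it solves a semidefinite program for the moments of a high-scoring reference and reads off the answer. This class of predictors is closed under linear changes of variables, so it suffices to show that it works in the teacher's own coordinates. Our contributions are as follows:

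- We propose **RRL** and prove a polynomial bound on its total number of failures for every task with unique answers and a quadratic certificate of at most exponential size (Theorem 1). Certificates carry over to every exactly readable format (Proposition 2).
- We give certificates for argmax and ReLU networks of any depth and fan-in that have a score gap (Theorem 4). We also give them for sound, acyclic rule systems, where an adversary may choose any valid derivation for each prompt (Theorem 5).
- We determine, qualitatively, how accurate the readout must be. Inverse-polynomial error is harmless for polynomially bounded argmax networks (Theorem 6). Constant error is fatal under a local pseudorandom generator assumption (Theorem 7).

RRL follows RGPO in attempting each problem first, consulting a reference after failure and using no hints at test time. It is not a policy-gradient method, and our theorems do not assert that RGPO itself has these guarantees.

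## 2 Related Work

**Chain-of-thought supervision.** Learning a hard concept through labeled subconcepts goes back to Rivest and Sloan [2]. Malach [3], Joshi et al. [4] and Magen et al. [5] establish efficient learning for autoregressive linear and single-neuron models, with each step given as a token. Rajaraman et al. [7] use a verifier to make the number of such traces nearly independent of the target accuracy. Daniely [8] allows the order of the labels to be unknown, provided each is a polynomial threshold function of the input or of simpler labels. In our setting, no observed coordinate of the rationale has to be predictable. Joshi et al. [9] show that traces from two linear-threshold sources can be hard to learn from. Theorem 5 gives a positive counterpart for any number of sources with bounded fan-in.

**Privileged and linearly represented information.** Training-time side information is the subject of learning with privileged information [10] and of distillation from hidden layers [11]. The closest assumption to ours is the linear representation hypothesis of Boix-Adserà [12], who uses it to distill networks into decision trees and asks about richer classes. We handle deep threshold and ReLU computations on arbitrary prompts. Our output, however, is a convex program and not an interpretable copy of the teacher.

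**Learning with convex relaxations.** RRL combines several known ideas. Juba [13] uses implicitly learned constraints in sum-of-squares reasoning, and theta bodies [14] relax a set through the polynomials that vanish on it. Our score update is a cutting-plane method for inverse optimization [15], applied to a relaxation as in structured learning with approximate inference [16]. Our identity update uses the elliptical potential argument [17]. The network certificate uses the quadratic ReLU identity from semidefinite verification [18], together with geometrically decreasing layer weights as in lifted networks [19]. To our knowledge, the resulting guarantee for unknown formats is new.

## 3 Background

### 3.1 Teachers and Traces

Each prompt $x\in\mathbb R^n$ has a unique correct answer $f(x)\in\{0,1\}^m$. We consider two kinds of teacher.

A **network** has $T$ steps. Step $j$ computes scores $t_j=W_j(1,x,y_1,\dots,y_{j-1})$ and has one of two types.

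- A *token step* has one score for each element of a vocabulary $\Sigma$, with $|\Sigma|\ge2$. Its output $y_j$ is the one-hot vector of the largest score.
- A *ReLU step* has a single score and outputs $y_j=\max\{0,t_j\}$.

The network has *gap* $\gamma$ if, on all prompts considered, every winning token score exceeds the others by at least $\gamma$ and every ReLU score has $|t_j|\ge\gamma$. Its *trace* is $y(x)=(y_1,\dots,y_T)$, and the answer consists of $m$ designated coordinates of the trace. Token steps include threshold gates, and hence all Boolean circuits.

A **rule system** on Boolean prompts has at most $T$ ordered facts and at most $T$ rules. Each rule concludes one fact from premises, which are literals of $x$ or earlier facts. A fact is *derivable* on $x$ if some rule concludes it from true literals and derivable facts. There are facts $\mathrm{ans}(i,0)$ and $\mathrm{ans}(i,1)$ for each answer bit. We assume *soundness*: $\mathrm{ans}(i,1-f_i(x))$ is never derivable.

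A *trace* for $x$ is the indicator vector of any set of rules such that:

- each fact is concluded at most once;
- each premise is a true literal or is concluded by a rule in the set;
- every fact $\mathrm{ans}(i,f_i(x))$ is concluded.

A prompt may have exponentially many traces.

### 3.2 Pseudo-expectations

A *pseudo-expectation* in variables $r$ is a linear functional $X$ on polynomials of degree at most two such that $X[1]=1$ and $X[\ell^2]\ge0$ for every affine $\ell$. Equivalently, it is a pair $\rho=X[r]$, $Y=X[rr^\top]$ with $Y\succeq\rho\rho^\top$. Evaluation at a point is a pseudo-expectation. For affine $\ell,\ell'$ and $\lambda>0$,

$$X[\ell]^2\le X[\ell^2],\qquad |X[\ell\ell']|\le \lambda X[\ell^2]+\frac{1}{4\lambda}X[\ell'^2].\tag{1}$$

We identify a quadratic polynomial $q(z,r)=v^\top Qv$, where $v=(1,z,r)$, with its symmetric matrix, and we write $\|q\|=\|Q\|_F$. When $z$ is fixed, $X[q]$ means $X[q(z,\cdot)]$.

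## 4 Methodology: Relaxed Rationale Learning

### 4.1 Problem setup

A *reference* is a vector $r\in\mathbb R^D$. Its first $m$ coordinates, written $a(r)$, hold the correct answer. The others are fixed features of a rationale, such as phrase counts or activations of a frozen encoder. Let $\mathcal A$ be the unknown set of admissible prompt–reference pairs.

In each round, an adversary presents a prompt $x$ and the learner answers without help. If the verifier rejects the answer, the round is a *failure*, and the adversary supplies any $r$ with $(x,r)\in\mathcal A$.

The references are **readable** for a teacher if there is one matrix $U$ such that $U(1,x,r)$ is a trace for $x$ whenever $(x,r)\in\mathcal A$. For a network, they are **$\delta$-readable** if $\|U(1,x,r)-y(x)\|_\infty\le\delta$ on $\mathcal A$. The learner knows neither $U$ nor the teacher.

Throughout, $\Gamma\ge2$ is a known upper bound on $n$, $D$, $\|x\|$ and $\|r\|$. When there is a teacher, $\Gamma$ also bounds $T$, $|\Sigma|$, $\|y\|$, $1/\gamma$ and the operator norms of $U$ and the $W_j$, and $T$ is known. Our upper bounds count arithmetic operations on real numbers, including square roots.

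### 4.2 Unguided attempt

The learner is built from a *module* that receives a context $z$ with $\|z\|^2\le2\Gamma^2$. In basic RRL there is one module, and $z=x$.

Let $d=O((n+D)^2)$ be the dimension of the space of symmetric matrices indexed by $v=(1,z,r)$, and let $R=1+3\Gamma^2$. Given tolerances $\eta,\kappa\in(0,1)$, the module maintains two objects on this space:

- a positive definite operator $A$, initially $\eta^2I$;
- an ellipsoid $E$ of candidate scores with center $C$, initially the unit ball.

Let $\mathcal X$ be the set of pseudo-expectations with $X[\|r\|^2]\le\Gamma^2$. For $X\in\mathcal X$, the moment matrix $\widehat Z=X[vv^\top]$ is positive semidefinite with trace at most $R$, so $\|\widehat Z\|_F\le R$. The module proposes an $X\in\mathcal X$ that maximizes, to within $\kappa$, the concave function

$$F(X)=\langle C,\widehat Z\rangle-\Lambda\max\{0,\ \|\widehat Z\|_{A^{-1}}-1\},\qquad \Lambda=2R\|C\|_F+\kappa.\tag{2}$$

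The penalty keeps the proposal consistent with the identities that past references have satisfied. RRL answers by rounding $X[a]$ coordinatewise.

### 4.3 Failure-gated update

After a failure, the reference $r$ is *fed* to the module. Let $Z=vv^\top$ be its actual lift, and put

$$G=Z-\widehat Z,\qquad w=\max_{\Phi\in E}\langle\Phi-C,G\rangle.$$

The module takes the first applicable action.

1. **Identity update.** If $\|Z\|_{A^{-1}}>1$, add the rank-one operator $Z\otimes Z$ to $A$.
2. **Score update.** If $w>8d\kappa$, replace $E$ by a smaller ellipsoid containing $\{\Phi\in E:\langle\Phi-C,G\rangle\ge-w/(4d)\}$.
3. **Confirmation.** Otherwise, change nothing.

Appendix A gives the complete procedure.

### 4.4 Why RRL succeeds in an unknown format

**Definition (certificate).** Consider a set of pairs $(x,r)$ with a linear answer map $a$ satisfying $a(r)=f(x)$. A *certificate of size* $B\ge1$ consists of a nonempty finite set $\mathcal Q$ of quadratic *identities* and a quadratic *score* $\Phi$, all of norm at most one. For every pair $(x,r)$ in the set, each $q\in\mathcal Q$ must satisfy $q(x,r)=0$, and every pseudo-expectation $X$ must satisfy

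$$X[\Phi]-\Phi(x,r)\ \le\ -\frac1B\,X\big[\|a-f(x)\|^2\big]+B\max_{q\in\mathcal Q}|X[q]|.\tag{3}$$

Thus, among pseudo-expectations that obey the identities, the true reference has the highest score, and a wrong answer costs score. The learner needs only the number $B$.

**Theorem 1.** If $\mathcal A$ has a certificate of size $B$, then on every sequence of prompts and admissible references RRL fails at most

$$O\big((n+D)^4\log(B\Gamma)\big)$$

times. It uses $\mathrm{poly}(n,D,\log(B\Gamma))$ operations per round.

The same definition applies to a family of prompt–trace pairs. A certificate therefore only has to be found in the teacher's coordinates.

**Proposition 2 (format invariance).** Suppose a family $\mathcal T$ of prompt–trace pairs has a certificate of size $B$, with an answer map of operator norm at most $\Gamma$. Suppose also that some $U$ with $\|U\|\le\Gamma$ satisfies $(x,U(1,x,r))\in\mathcal T$ for all $(x,r)\in\mathcal A$. Then $\mathcal A$ has a certificate of size $B\,\Gamma^{O(1)}$.

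The usual consequences of a mistake bound follow.

**Corollary 3.** Let $M$ be the failure bound in Theorem 1, 4, 5 or 6.

(a) If up to $J$ of the supplied references are replaced by arbitrary vectors of norm at most $\Gamma$, then restarting after every $M+1$ failures gives at most $(J+1)(M+1)$ failures.

(b) With i.i.d. prompts and admissible references, the learner obtains, with probability at least $1-\zeta$, a policy whose unguided error is at most $\varepsilon$. It uses at most $M$ references and $O(M\varepsilon^{-1}\log(M/\zeta))$ verifier calls.

## 5 Applications and Limits

### 5.1 RRL on Deep Networks

**Theorem 4.** Let the teacher be a network of $T$ token and ReLU steps with gap at least $1/\Gamma$, and let the references be readable. Then RRL fails at most $O\big((n+D)^4\,T\log\Gamma\big)$ times, using $\mathrm{poly}(n,D,T,\log\Gamma)$ operations per round.

Depth and fan-in are unrestricted. Since only $\log\Gamma$ appears, weights may be exponentially large and the gap exponentially small. With $r=(f(x),y(x))$, the theorem recovers the efficient learnability of linear-threshold chains of thought [3, 4], with a larger polynomial. The same algorithm handles both formats in the introduction.

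Neither answers alone nor exact imitation can give this guarantee if one-way functions exist. The teacher may compute a pseudorandom function [6], which cannot be learned from answers. The rationale may also include a pseudorandom tag of the prompt. The tag preserves readability, but no efficient learner can reproduce it on new prompts.

### 5.2 RRL on Derivations Chosen by an Adversary

A written solution usually presents one argument and omits everything irrelevant to it. In that case there is no canonical trace to predict.

**Theorem 5.** Let the teacher be a sound rule system with at most $T$ facts and rules, and let the references be readable. The adversary may choose any trace for each prompt. Then RRL fails at most $O\big((n+D)^4\,T\log\Gamma\big)$ times, using $\mathrm{poly}(n,D,T,\log\Gamma)$ operations per round.

For example, take any collection of bounded fan-in circuits that compute $f$. Introduce a fact for each value of each gate and a rule for each row of its truth table. Each reference may then come from a different circuit, chosen adversarially and not announced, as long as the rules it uses are readable. By contrast, learning from two linear-threshold sources of unbounded fan-in is cryptographically hard even when the format and the source are known [9, Theorem 1].

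### 5.3 Approximate Readability

The certificate behind Theorem 4 can have size exponential in $T$, which leaves little room for readout error. For token networks, we remove this sensitivity by stacking $T$ modules.

In *stacked RRL*, module $\ell$ receives $z_\ell=(x,\rho_{\ell-1})$, proposes $X_\ell$ and passes on $\rho_\ell=X_\ell[r]$, starting from $\rho_0=0$. The answer is the rounding of $a(\rho_T)$. After a failure, the reference is fed to modules $1,2,\dots$ in order, stopping at the first module that updates.

**Theorem 6.** There is an absolute constant $c_0$ with the following property. Let the teacher be a network of $T$ token steps with gap at least $1/\Gamma$, and let the references be $\delta$-readable with $\delta\le\Gamma^{-c_0}$. Then stacked RRL fails at most $O\big((n+D)^4\,T\log\Gamma\big)$ times, using $\mathrm{poly}(n,D,T,\log\Gamma)$ operations per round.

The readout errors may be systematic and may occur on every prompt. They cannot, however, be allowed to have constant size.

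**Assumption 1.** There is a constant $C_0$ such that, for every integer $s\ge2$, some $k$ with $2\le k\le C_0s$ and some predicate $P:\{0,1\}^k\to\{0,1\}$ have the following property. Draw $\sigma\in\{0,1\}^N$ and $N^s$ tuples of $k$ distinct indices, independently and uniformly. No polynomial-time algorithm, given the tuples, distinguishes the bits $P(\sigma_{i_1},\dots,\sigma_{i_k})$ from independent uniform bits with advantage above $1/3$ for all large $N$.

This is the local pseudorandom generator assumption used by Daniely and Vardi [20], strengthened to require $k=O(s)$. The XOR-MAJ candidate of Applebaum and Lovett [21] has this locality.

**Theorem 7.** Under Assumption 1, for every constant $\delta>0$, no learner has time per round and total failures polynomial in $\Gamma$ on all token networks with $\delta$-readable references. This holds for randomized learners that succeed with probability $2/3$, and even when every step is an AND or OR of two possibly negated or constant inputs.

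The hard references are computed from the prompt and the correct answer alone, so they are pure rationalizations. Yet for $\delta<1/2$, thresholding a linear probe recovers every step on every prompt. Perfect probing accuracy therefore does not imply that a rationale can teach the computation.

## 6 Conclusion

We showed that a learner can acquire deep computations from linearly readable rationales without knowing their format and without being able to reproduce them. For networks with a score gap and for sound rule systems, polynomially many exactly readable references suffice on any sequence of prompts. For polynomially bounded token networks, inverse-polynomial readout precision is enough, while constant precision is not under Assumption 1.

## A Method Details

### A.1 Training Procedure

**Algorithm 1: Relaxed Rationale Learning.** Basic RRL uses $L=1$ module with $z_1=x$. Stacked RRL uses $L=T$ modules with $z_\ell=(x,\rho_{\ell-1})$.

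1. Initialize every module with $A=\eta^2I$ and $E$ equal to the unit ball.
2. Receive $x$. For $\ell=1,\dots,L$, compute $X_\ell$ from (2) and set $\rho_\ell=X_\ell[r]$.
3. Submit the rounding of $a(\rho_L)$.
4. If it is rejected, receive $r$ and feed it to modules $1,\dots,L$ as in Section 4.3, stopping after the first update.
5. Return to step 2.

The contexts are admissible because $\|\rho_\ell\|^2\le X_\ell[\|r\|^2]\le\Gamma^2$.

### A.2 The Score Update

The score update is a standard shallow cut. Choose affine coordinates $\xi$ in which $E$ is the unit ball and $\langle\Phi-C,G\rangle=w\xi_1$. Put $\alpha=1/(4d)$. A point of the ball with $\xi_1\ge-\alpha$ satisfies

$$\|\xi\|^2+\tfrac1d(\xi_1+\alpha)(\xi_1-1)\le1.$$

We take this inequality as the new ellipsoid. Completing the square, it reads

$$(1+\tfrac1d)(\xi_1-\xi_0)^2+\sum_{i>1}\xi_i^2\le\varrho,$$

where $\xi_0=\frac{1-\alpha}{2(d+1)}$ and $\varrho=1+\frac\alpha d+(1+\frac1d)\xi_0^2\le1+\frac1{2d^2}$. Since $d\ge2$, the squared ratio of the new volume to the old is

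$$\varrho^d/(1+1/d)\le e^{1/(2d)-3/(4d)}=e^{-1/(4d)}.$$

Each score update thus multiplies the volume by at most $e^{-1/(8d)}$.

### A.3 Running Time

A score update multiplies the longest semi-axis by at most $\sqrt\varrho$ and moves the center by at most that semi-axis. By Lemma 8 below, there are at most $M_2=8d^2\ln(2R/\kappa)$ such updates. Hence $\|C\|_F\le M_2(2R/\kappa)^2$. Also $\|\widehat Z\|_{A^{-1}}\le R/\eta$, so $|F|\le\mathrm{poly}(d,R,1/\eta,1/\kappa)$ on $\mathcal X$.

The set $\mathcal X=\{(\rho,Y):Y\succeq\rho\rho^\top,\ \mathrm{tr}\,Y\le\Gamma^2\}$ lies in a ball of radius $2\Gamma^2$ and contains a ball of radius $\Omega(1/D)$. Separation from $\mathcal X$ and supergradients of $F$ require only linear algebra. On a convex body in $\mathbb R^p$ whose outer and inner radii have ratio $\theta$, the ellipsoid method finds a feasible $\kappa$-maximizer of a concave $F$ with $O(p^2\log(2+\theta\sup|F|/\kappa))$ oracle calls [22, Section 2.2]. Each round therefore takes $\mathrm{poly}(d,\log(R/(\eta\kappa)))$ operations per module.

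## B Theoretical Analysis of Relaxed Rationale Learning

### B.1 Guarantees for one module

Call a round on which a module is fed *regular* if it makes no identity update. Put $\nu_0=4\sqrt{dR\eta}$.

**Lemma 8.** On any sequence of inputs, a module makes at most $M_1=d(3+4\log_2(R/\eta))$ identity updates and at most $M_2=8d^2\ln(2R/\kappa)$ score updates. Moreover:

(a) If $\|q\|\le1$ and $|q(z,r)|\le\eta$ on every round on which the module is fed, then $|X[q]|\le\nu_0$ on every regular round.

(b) If $\|\Phi\|\le1$ and $X[\Phi]-\Phi(z,r)\le\kappa$ on every regular round, then $\Phi(z,r)-X[\Phi]\le9d\kappa$ on every round on which the module confirms.

*Proof.* An identity update multiplies $\det A$ by $1+\|Z\|_{A^{-1}}^2>2$ and increases $\mathrm{tr}\,A$ by at most $R^2$. After $\mu d$ such updates, the AM–GM inequality gives $2^\mu\le1+\mu R^2/\eta^2$. If $\mu\ge1$, this implies

$$\mu\le1+\log_2\mu+2\log_2(R/\eta).$$

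Since $\log_2\mu\le(\mu+1)/2$, the bound $M_1$ follows.

On a regular round, evaluation at $r$ belongs to $\mathcal X$ and incurs no penalty. Hence $F(X)\ge\langle C,Z\rangle-\kappa$. This gives $\langle C,G\rangle\le\kappa$. It also shows that the penalty at $X$ is at most $2R\|C\|_F+\kappa=\Lambda$, so $\|\widehat Z\|_{A^{-1}}\le2$.

For (a), let $Q$ be the matrix of $q$. Then $\|Q\|_A^2\le\eta^2(1+M_1)$, and

$$1+M_1\le4d\big(1+\log_2(R/\eta)\big)\le4dR/\eta.$$

By Cauchy–Schwarz, $|X[q]|=|\langle Q,\widehat Z\rangle|\le2\|Q\|_A\le\nu_0$.

At a score update, any $\Phi\in E$ with $\langle\Phi,G\rangle\ge-\kappa$ satisfies

$$\langle\Phi-C,G\rangle\ge-2\kappa>-w/(4d),$$

so it remains in $E$. Since $\|G\|_F\le2R$, the ball of radius $\kappa/(2R)$ about the origin always remains in $E$. The volume estimate in Appendix A.2 now gives the bound $M_2$.

The score in (b) also remains in $E$ throughout. On a confirming round it therefore satisfies $\langle\Phi,G\rangle\le\langle C,G\rangle+w\le9d\kappa$. ∎

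### B.2 Certificates and formats

*Proof of Theorem 1.* Set $\kappa=1/(80dB)$ and $\eta=\kappa^2/(16dRB^2)$, so that $B\nu_0=\kappa$. The identities vanish on all references. By Lemma 8(a) and (3), every regular round satisfies

$$X[\Phi]-\Phi(x,r)\le\kappa-\tfrac1BX\big[\|a-f(x)\|^2\big].$$

Lemma 8(b) therefore applies to $\Phi$. On a confirming round it gives

$$X\big[\|a-f(x)\|^2\big]\le10dB\kappa=\tfrac18.$$

By (1), every coordinate of $X[a]$ is then less than $1/2$ from the correct bit, so the submitted answer was correct. But the module is fed only after failures. Hence every failure causes an update, and there are at most $M_1+M_2=O(d^2\log(B\Gamma))$ failures. Appendix A.3 gives the running time. ∎

*Proof of Proposition 2.* Let $H$ be the answer map for traces. Substitute $y=U(1,x,r)$ into the identities and the score, and add the identity

$$q_0=\|a(r)-HU(1,x,r)\|^2.$$

All the resulting identities vanish on $\mathcal A$. All the resulting polynomials have norm at most $K=\sqrt m\,(1+\Gamma^2)^2$, and we divide them by $K$.

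Fix $(x,r)\in\mathcal A$ and a pseudo-expectation $X$ that violates the normalized identities by at most $\nu$. The functional $X'[g]=X[g(U(1,x,\cdot))]$ is a pseudo-expectation in $y$, and it violates the original identities by at most $K\nu$. By (1),

$$X\big[\|a-f(x)\|^2\big]\le2K\nu+2X'\big[\|Hy-f(x)\|^2\big].$$

Apply (3) to $X'$ and divide by $K$. The normalized score difference is at most

$$-\frac1{2BK}X\big[\|a-f(x)\|^2\big]+\frac\nu B+B\nu.$$

This is a certificate of size $2BK$. ∎

*Proof of Corollary 3.* For (a), each completed block of $M+1$ failures must contain a corrupted reference, so at most $J$ blocks are completed.

For (b), stop after $\lceil\varepsilon^{-1}\ln((M+1)/\zeta)\rceil$ consecutive successes. The policy changes only after failures, so at most $M+1$ policies are tested. A policy with error above $\varepsilon$ passes with conditional probability at most $\zeta/(M+1)$. A union bound finishes the proof. ∎

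### B.3 A certificate for networks

For a vector $\Delta$ of affine polynomials, define

$$\mathrm{err}(\Delta)=X[\|\Delta\|^2]+\|X[\Delta]\|_1.$$

**Lemma 9 (one token step).** Let $p=(p_s)_{s\in\Sigma}$ be affine polynomials with $|X[p_s^2-p_s]|\le\nu$ for all $s$ and $|X[\sum_sp_s-1]|\le\nu$. Let $t\in\mathbb R^\Sigma$ satisfy $\|t\|_\infty\le L$ and $t_{s^*}-t_s\ge\gamma>0$ for all $s\ne s^*$. Let $y^*$ be the one-hot vector of $s^*$, and put $\Delta=p-y^*$. Then

$$\langle X[\Delta],t\rangle\le-\frac\gamma4\,\mathrm{err}(\Delta)+4|\Sigma|L\nu.$$

*Proof.* Put $\mu_s=X[p_s]$ and $\theta=\sum_{s\ne s^*}X[p_s^2]\ge0$. The hypotheses give

$$\sum_{s\ne s^*}|\mu_s|\le\theta+(|\Sigma|-1)\nu,\qquad |1-\mu_{s^*}|\le\theta+|\Sigma|\nu,$$

$$X[(p_{s^*}-1)^2]\le1-\mu_{s^*}+\nu\le\theta+(|\Sigma|+1)\nu.$$

Thus $\mathrm{err}(\Delta)\le4\theta+3|\Sigma|\nu$. On the other hand,

$$\langle X[\Delta],t\rangle=\sum_{s\ne s^*}\mu_s(t_s-t_{s^*})+t_{s^*}\Big(\sum_s\mu_s-1\Big)\le-\gamma\theta+2|\Sigma|L\nu.$$

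Combine the two bounds and use $\gamma\le2L$. ∎

*Proof of Theorem 4.* Treat $y$ as a vector of variables, so that each $t_j$ is an affine polynomial in $(x,y)$. We assign identities and a score to each step.

- For a token step, the identities are $y_{j,s}^2-y_{j,s}$ and $\sum_sy_{j,s}-1$. The score is $\Phi_j=\langle y_j,t_j\rangle$.
- For a ReLU step, the identity is $y_j(y_j-t_j)$. The score is $\Phi_j=y_j$.

All identities vanish on true traces.

Fix $x$, and mark values on its true trace with a star. Let $X$ be a pseudo-expectation in $y$ that violates the identities by at most $\nu$. Define

$$\Delta_j=y_j-y_j^*,\qquad \tau_j=t_j-t_j^*,\qquad S_j=\nu+\sum_{i<j}\mathrm{err}(\Delta_i).$$

Since $\tau_j$ is a linear function of $\Delta_1,\dots,\Delta_{j-1}$ with operator norm at most $\Gamma$,

$$X[\|\tau_j\|^2]\le\Gamma^2S_j,\qquad\|X[\tau_j]\|\le\Gamma S_j.\tag{4}$$

Also $\|t_j^*\|\le2\Gamma^2$. We claim that some $c\ge1$ with $c=\Gamma^{O(1)}$, independent of $j$, $x$ and $X$, satisfies

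$$X[\Phi_j]-\Phi_j^*\le-\frac{\mathrm{err}(\Delta_j)}c+cS_j.\tag{5}$$

*Token steps.* Expand

$$\Phi_j-\Phi_j^*=\langle\Delta_j,t_j^*\rangle+\langle y_j^*,\tau_j\rangle+\langle\Delta_j,\tau_j\rangle.$$

Lemma 9 bounds the pseudo-expectation of the first term by $-\frac\gamma4\mathrm{err}(\Delta_j)+8\Gamma^3\nu$. By (4), the second contributes at most $\Gamma S_j$. By (1) and (4), the third contributes at most

$$\frac\gamma8X[\|\Delta_j\|^2]+\frac{2\Gamma^2}\gamma S_j.$$

Taking $\gamma=1/\Gamma$ proves (5).

*ReLU steps.* Drop the index $j$ and put $e=X[\Delta^2]$. Since $y^*(y^*-t^*)=0$ and $2y^*-t^*=|t^*|$,

$$y(y-t)=\Delta^2+|t^*|\Delta-y^*\tau-\Delta\tau.$$

Apply $X$, and use (4) together with $|X[\Delta\tau]|\le e/2+X[\tau^2]/2$. This gives

$$\big|\,|t^*|X[\Delta]+e\,\big|\le e/2+3\Gamma^2S.$$

Because $1/\Gamma\le|t^*|\le2\Gamma^2$, some $c_1=\Gamma^{O(1)}$ satisfies both

$$X[\Delta]\le-e/c_1+c_1S\qquad\text{and}\qquad\mathrm{err}(\Delta)\le c_1(e+S).$$

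Eliminating $e$ proves (5).

*Combining the steps.* Let $\omega=1/(4c^2)$ and $\Phi=\sum_j\omega^j\Phi_j$. In the corresponding weighted sum of (5), the coefficient of $\mathrm{err}(\Delta_i)$ is at most

$$\omega^i\Big(-\frac1c+\frac{c\,\omega}{1-\omega}\Big)\le-\frac{\omega^T}{2c},$$

and the coefficient of $\nu$ is at most $c$. The answer consists of coordinates of $y$, so $X[\|a-f(x)\|^2]\le\sum_i\mathrm{err}(\Delta_i)$.

All polynomials used have norm $\Gamma^{O(1)}$. After normalization, they form a certificate of size $\Gamma^{O(T)}$. Proposition 2 and Theorem 1 complete the proof. ∎

### B.4 A certificate for derivations

*Proof of Theorem 5.* There is one variable $y_e$ for each rule $e$. For a fact $b$, let $p_b$ be the sum of $y_e$ over the rules that conclude $b$. For a literal $b$, let $p_b$ be $x_i$ or $1-x_i$, as appropriate. The answer map is $a_i=p_{\mathrm{ans}(i,1)}$, which has operator norm at most $\sqrt T$.

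Take the score $\Phi=0$ and the identities

$$y_e^2-y_e,\qquad p_b^2-p_b,\qquad y_e(1-p_b)\ \ (b\text{ a premise of }e),\qquad p_{\mathrm{ans}(i,0)}+p_{\mathrm{ans}(i,1)}-1.$$

Every fact concluded in a trace is derivable. By soundness and the definition of a trace, these identities vanish on all traces.

Fix $x$, and let $X$ violate the identities by at most $\nu$. If $b$ is a premise of $e$, then

$$(p_b-y_e)^2=(p_b^2-p_b)+(y_e^2-y_e)+2y_e(1-p_b)+p_b-y_e.$$

The left side has nonnegative pseudo-expectation, so $X[y_e]\le X[p_b]+4\nu$.

A false literal has $X[p_b]=0$. If the $j$-th fact $b$ is not derivable, each rule that concludes it has a premise that is a false literal or an earlier fact that is not derivable. There are at most $T$ such rules, so induction on $j$ gives

$$X[p_b]\le4\nu(2T)^j.$$

By soundness, this bound applies to $b=\mathrm{ans}(i,1-f_i(x))$. For either value of $f_i(x)$, the identities give $X[(a_i-f_i(x))^2]\le X[p_b]+2\nu$. Therefore

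$$X\big[\|a-f(x)\|^2\big]\le m\big(4(2T)^T+2\big)\nu.$$

After normalization, this is (3) with $B=\Gamma^{O(T)}$. Apply Proposition 2 and Theorem 1. ∎

### B.5 Stacking prevents errors from compounding

*Proof of Theorem 6.* We may assume that $U$ reads the answer coordinates of the trace directly from $a(r)$. This preserves $\delta$-readability and increases $\|U\|$ by at most one. Write $U_j$ for the rows belonging to step $j$, and put $\beta=1/(4\Gamma^3)$. The trace has at most $\Gamma^2$ coordinates, so changing each of them by at most $\beta$ changes every score by at most $1/(4\Gamma)$.

For $j\le\ell$, define the following polynomials in the variables $(z_\ell,r)$ of module $\ell$:

$$p=U_j(1,x,r),\qquad \widehat t=W_j\big(1,x,U_{<j}(1,x,\rho_{\ell-1})\big),\qquad \Phi=\langle p,\widehat t\,\rangle.$$

The vector $\widehat t$ depends only on the context. Choose $K\ge1$ with $K=\Gamma^{O(1)}$ to bound the norms of $\Phi$, of $p_s^2-p_s$ and of $\sum_sp_s-1$, for all $j$ and $\ell$. Set

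$$\kappa=\frac{\beta}{80d\Gamma K},\qquad \nu_0=\frac\kappa{15\Gamma^3},\qquad\eta=\frac{\nu_0^2}{16dR},$$

and require $\delta\le\eta/(2\Gamma)$. This requirement holds whenever $\delta\le\Gamma^{-c_0}$ for a sufficiently large absolute constant $c_0$.

We prove the following statement by induction on $\ell$: *whenever module $\ell$ confirms, $\|U_j(1,x,\rho_\ell)-y_j(x)\|_\infty\le\beta$ for all $j\le\ell$.*

Fix $j\le\ell$. If $\ell>1$, module $\ell$ is fed only on rounds on which module $\ell-1$ has confirmed. If $\ell=1$, then $\widehat t$ is exact. In either case, on every round on which module $\ell$ is fed, $\widehat t$ has the correct winning token, has gap at least $1/(2\Gamma)$ and satisfies $\|\widehat t\|_\infty\le3\Gamma^2$.

On those rounds, the identities $p_s^2-p_s$ and $\sum_sp_s-1$ have absolute value at most $2\Gamma\delta\le\eta$. By Lemma 8(a), the proposal $X_\ell$ violates them by at most $K\nu_0$ on regular rounds. Put $\Delta=p-y_j(x)$. On every regular round, Lemma 9 gives

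$$
\begin{aligned}
X_\ell[\Phi]-\Phi(z_\ell,r)&=\langle X_\ell[\Delta],\widehat t\,\rangle+\langle y_j(x)-U_j(1,x,r),\widehat t\,\rangle\\
&\le-\frac{\mathrm{err}(\Delta)}{8\Gamma}+12\Gamma^3K\nu_0+3\Gamma^3\delta\\
&\le-\frac{\mathrm{err}(\Delta)}{8\Gamma}+K\kappa.
\end{aligned}
$$

Lemma 8(b) therefore applies to $\Phi/K$. On a confirming round it yields

$$\mathrm{err}(\Delta)\le80d\Gamma K\kappa=\beta.$$

Since $X_\ell[p]=U_j(1,x,\rho_\ell)$, the induction is complete.

If all $T$ modules confirmed, then $a(\rho_T)$ would be within $\beta<1/2$ of $f(x)$ in every coordinate, and the round would not be a failure. Every failure thus causes an update in some module. The number of failures is at most $T(M_1+M_2)=O(Td^2\log\Gamma)$. ∎

### B.6 Hardness at constant readout error

*Proof of Theorem 7.* We may assume $\delta<1$. Suppose a learner uses at most $\Gamma^c$ time per round and, with probability at least $2/3$, fails at most $\Gamma^c$ times. We choose $s$ below and take $k$ and $P$ from Assumption 1.

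*The circuit.* Encode a tuple $(i_1,\dots,i_k)$ by $k$ one-hot vectors, giving a prompt $x\in\{0,1\}^{kN}$. For $h\le k$ and $i\le N$, the partial sums

$$b_{h,i}=\sum_{i'\le i}\sigma_{i'}x_{h,i'}$$

are Boolean, and a chain of OR gates computes them. Put $b_h=b_{h,N}=\sigma_{i_h}$. For every binary string $\alpha$ of length at most $k$, define

$$u_\alpha=\mathbf 1\{(b_1,\dots,b_{|\alpha|})=\alpha\},\qquad g_\alpha=P(b)\,u_\alpha.$$

Each $u_\alpha$ with $\alpha$ nonempty is the AND of its parent and a literal. If $|\alpha|=k$, then $g_\alpha$ is the AND of $u_\alpha$ and the constant $P(\alpha)$. Otherwise $g_\alpha=g_{\alpha0}\vee g_{\alpha1}$. The gate indexed by the empty string computes the answer $a=P(b)$. The circuit has $kN+O(2^k)$ gates, each a token step with bounded weights and constant gap.

*The references.* Let $\ell=\lceil\frac12\sqrt k\ln(2/\delta)\rceil$. The reference lists $a$, every multilinear monomial of $x$ of degree at most $\ell$, and the product of each such monomial with $a$.

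The gates $b_{h,i}$ are exactly readable. For the others, we use the Chebyshev approximation of AND [23]. With $\mathrm T_\ell$ the Chebyshev polynomial of degree $\ell$, let

$$\pi(h)=\mathrm T_\ell\Big(\frac{k+1-2h}{k-1}\Big)\Big/\,\mathrm T_\ell\Big(\frac{k+1}{k-1}\Big).$$

The denominator is at least

$$\tfrac12\Big(\frac{\sqrt k+1}{\sqrt k-1}\Big)^\ell\ge\tfrac12e^{2\ell/\sqrt k}\ge1/\delta.$$

Hence $\pi(0)=1$ and $|\pi|\le\delta$ on $[1,k]$.

Let $h_\alpha$ count the positions at which $\alpha$ differs from the corresponding prefix of $b$. This is an affine function of $x$ with values in $\{0,\dots,k\}$. Then $\pi(h_\alpha)$ approximates $u_\alpha$ within $\delta$, and $a\,\pi(h_\alpha)$ approximates $g_\alpha$ within $\delta$. Both are linear in the reference, with coefficients bounded in terms of $k$ and $\delta$. The references are therefore $\delta$-readable, and we may take $\Gamma=O(N^\ell)$, with a constant depending only on $k$ and $\delta$.

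*The distinguisher.* Since $k\le C_0s$, we have $\ell=O(\sqrt s)$. Fix $s$ large enough that $s>c\ell$.

Given $N^s$ labeled tuples, present them to the learner in order. Simulate the verifier and the references from the labels, which requires no knowledge of $\sigma$. Accept if the learner respects its time bound and fails at most $\Gamma^c=o(N^s)$ times.

If the labels come from $P$ and $\sigma$, this test accepts with probability at least $2/3$. If they are uniform, each answer is wrong with conditional probability at least $1/2$, so the test accepts with probability $o(1)$. This contradicts Assumption 1. ∎

## C Limitations

Readability is an assumption on the features, and we have not measured it on natural rationales. Theorems 4 and 5 require exact readability. Theorem 6 covers only token steps, and its tolerance is inverse polynomial only when $\Gamma$ is polynomial. Error levels between that tolerance and the constant of Theorem 7 remain open. Corollary 3 charges $M+1$ failures for each arbitrarily corrupted reference, so it does not handle a constant fraction of them.

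The results also assume a unique correct answer that accompanies each reference. RRL returns an answer without a textual explanation. Its polynomials are large, and we count arithmetic operations without carrying out a finite-precision analysis. Whether gradient-based methods such as RGPO can match these guarantees is not settled here.
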